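\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\PP{\mathcal{P}}
\newcommand\BB{\mathcal{B}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{A solution method for polyhedral convex set optimization problems with an optimal iteration bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We show that a minimizer of a polyhedral convex set optimization problem with $n$ variables can be computed by at most $n$ vector linear programs in the image space and $n$ linear programs. This yields a solution method for arbitrary problems which needs at most $n$ iterations per generator of the upper image. Earlier bounds depend on the number of facets of the graph of the objective mapping. The number $n$ is shown to be optimal in an oracle model. For rational data, minimizers can be computed in polynomial time with an NP oracle, and the oracle cannot be omitted unless $\mathrm{P}=\mathrm{NP}$.
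\end{abstract}

\section{Introduction}

In linear programming, a proof that a method is finite is followed by the question of how many steps it takes, and whether any method could take fewer. We study both questions for polyhedral convex set optimization, which extends linear programming and vector linear programming to set-valued objectives.

Let $n\geq 1$, let $F:\R^n\rightrightarrows\R^q$ be a mapping whose graph $\gr F=\{(x,y)\mid y\in F(x)\}$ is a convex polyhedron, and let $C\subseteq\R^q$ be a polyhedral convex cone. We write $F_C(x):=F(x)+C$ and consider the problem
\begin{equation}\label{eq:p}\tag{P}
 \min F_C(x)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
in which a set is better than its proper subsets. The \emph{upper image} is the polyhedron $\PP:=\bigcup_x F_C(x)$, and \eqref{eq:p} is \emph{feasible} if $\PP\neq\emptyset$. In this case the \emph{recession mapping} $G$ is given by $\gr G=0^+\gr F$, where $0^+$ denotes the recession cone, and we set $G_C(x):=G(x)+C$.

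A point $\bar x$ is a \emph{minimizer} of a set-valued mapping $H$ if $H(\bar x)\neq\emptyset$ and no $x$ satisfies $H(x)\supsetneq H(\bar x)$. A \emph{solution} of \eqref{eq:p} consists of a nonempty finite set $\bar S$ of minimizers of $F_C$ and a finite set $\hat S$ of nonzero minimizers of $G_C$ such that
\begin{equation}\label{eq:inf}
 \PP\subseteq C+\conv\bigcup_{x\in\bar S}F(x)+\cone\bigcup_{x\in\hat S}G(x),
\end{equation}
where $\cone\emptyset:=\{0\}$. This concept builds on \cite{HeyLoe11,LoeSch13,HeyLoe}. It is stated in \cite{LoeEx} and attributed there to Hamel and Heyde.

The problem is given by a \emph{P-representation}
\begin{equation}\label{eq:rep}
 y\in F_C(x)\iff\exists\xi:\ Ax+By+D\xi\leq b .
\end{equation}
By a \emph{projection} we mean the computation of a \emph{V-representation}, that is, of finitely many generating points and directions, of a P-represented polyhedron in the image space $\R^q$. This amounts to solving a vector linear program \cite{LoeWei16}.

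L\"ohne \cite[Theorem 5.6]{Loe} gave a correct and finite solution method for arbitrary problems \eqref{eq:p}, which extends the method of L\"ohne and Schrage \cite{LoeSch13} for bounded problems. It computes one minimizer for each generator of $\PP$. An iteration of this computation consists of a linear program and, if the current point changes, a projection. The number of iterations is bounded in \cite[Proposition 3.2]{Loe} by the number $m$ of inequalities needed to describe $\gr F_C$ without auxiliary variables. This number is not bounded in terms of $n$ and $q$, and it can be exponential in the size of \eqref{eq:rep}.

In Sections \ref{sec:min} and \ref{sec:sol} we replace $m$ by $n$. An iteration of our method also consists of one projection and one linear program, and each projection involves at most $2n$ copies of the system \eqref{eq:rep}. Ordering cones with lines or with empty interior need no separate treatment. In Section \ref{sec:low} we prove a matching lower bound for all $n\geq1$ and $q\geq 2$ in an oracle model. It also shows that the number of projections per minimizer in \cite{Loe} has no bound in terms of $n$ and $q$. In Section \ref{sec:rat} we use the iteration bound to compute minimizers in polynomial time with an NP oracle, where both $n$ and $q$ are part of the input.

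The closest earlier work, besides \cite{Loe}, is L\"ohne's decision-making method \cite{LoeDM}. From there we take the sets $V(Y)$ of Section \ref{sec:min}, the idea of enlarging $Y$, and the stopping rule that $V(Y)$ is a value of the objective mapping. That method adds one point to $Y$ per projection, and its finiteness proof gives a bound which again depends on $m$. Our contribution is a choice of points which lowers the dimension of the remaining feasible set in every iteration. Counting steps by dimension is familiar from facial reduction \cite{BorWol81}, and the number $2n$ arises as in Steinitz's theorem on positively spanning sets.

A single linear program yields a minimizer if the $m$ inequalities for $\gr F_C$ are known \cite{LoeEx}, but finding them means projecting onto $\R^{n+q}$ instead of $\R^q$. Eichfelder, Quintana and Rockt\"aschel \cite{EicQuiRoc} show that, for convex graphs, a vector optimization problem with finitely many copies of the graph describes the weakly minimal solutions. Such points need not be minimizers.

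\section{Two motivating examples}

The method of \cite{Loe} computes the facets of the current value $F_C(\bar x)$ and pushes one of them outward as far as possible, subject to $F_C(x)\supseteq F_C(\bar x)$. The progress made in such a step can be small.

\begin{ex}
Let $C=\R^2_+$ and let $F$ have domain $[0,1]$ and values
\[
 F(x)=\bigl\{y\in\R^2 \bigm| y_2+2iy_1+i^2\geq\tfrac12\max\{0,\tfrac iN-x\},\ i=1,\dots,N\bigr\}.
\]
The point on the $i$-th boundary line with $y_1=-i$ satisfies all other inequalities strictly, so every value has $N$ facets. The values increase strictly, and $x=1$ is the only minimizer. Start at $\bar x=0$ and treat the facets in their natural order. Then $x=i/N$ is optimal in the $i$-th step, so the method can make $N$ updates, each followed by a projection. In contrast, the union of all values is $F(1)$. Once its vertices are known, one linear program finds a value which contains them all.
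\end{ex}

Usually no value contains all vertices of the union. We then approximate the vertices as well as possible by points of one value and keep these points.

\begin{ex}
Let $C=\{0\}$ and let $F$ have domain $[0,1]^2$ and values
\[
 F(x)=\{y\in\R^2_+\mid y_1\leq x_1,\ y_2\leq 1-x_1,\ y_1+y_2\leq x_2\}.
\]
The union of the values is the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The sum of their $\ell_1$-distances to $F(x)$ is minimal, for instance, at $x=(\frac12,\frac12)$, which is not a minimizer. The nearest points are $(0,0)$, $(\frac12,0)$, $(0,\frac12)$. Every value containing them has $x_1=\frac12$, so one degree of freedom has disappeared. The union of the remaining values is $[0,\frac12]^2=F(\frac12,1)$, and $(\frac12,1)$ is a minimizer.
\end{ex}

We show next that these two cases are the only ones: either a minimizer is found or a degree of freedom disappears.

\section{Computing minimizers}\label{sec:min}

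Let \eqref{eq:p} be feasible and let $H$ be one of the mappings $F_C$ and $G_C$. The recession cone of a nonempty P-represented polyhedron is obtained by setting the right-hand side to zero. Hence $G_C$ is represented by \eqref{eq:rep} with $b=0$, we have $0^+\PP=\bigcup_xG_C(x)$, and all nonempty values of $H$ have the recession cone
\[
 R:=G_C(0).
\]
It is contained in the \emph{natural ordering cone} of $F_C$, see \cite{Loe}, which is
\[
 K:=\{y\in\R^q\mid\exists x:\ 0\in G_C(x),\ y\in G_C(x)\}.
\]
For a nonempty finite set $Y\subseteq\R^q$ we consider the polyhedra
\[
 X(Y):=\{x\in\R^n\mid Y\subseteq H(x)\},\qquad V(Y):=\bigcup_{x\in X(Y)}H(x).
\]
A P-representation of $V(Y)$ consists of $|Y|+1$ copies of the system for $H$. The following facts are known, and we include the short proof.

\begin{prop}[{\cite[Propositions 4.2 and 5.1]{LoeDM}}]\label{prop:known}
If $X(Y)\neq\emptyset$, then $0^+V(Y)=K$. If $K\neq R$, then $F_C$ has no minimizer.
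\end{prop}
\begin{proof}
Setting the right-hand side in the representation of $V(Y)$ to zero gives a representation of $K$. Now let $y\in K\setminus R$ and choose $d$ with $0,y\in G_C(d)$. If $F_C(x)\neq\emptyset$, then $F_C(x+d)$ contains both $F_C(x)$ and $F_C(x)+y$. The latter set is not contained in $F_C(x)$, because $y\notin R$.
\end{proof}

For points $v^1,\dots,v^r\in V(Y)$, where $r\geq1$, we consider the problem
\begin{equation}\label{eq:lp}\tag{LP}
 \min\sum_{j=1}^r\|y^j-v^j\|_1\quad\text{s.t.}\quad
 \begin{cases} x\in X(Y),\\ y^j\in H(x^j),\ x^j=x,& j=1,\dots,r.\end{cases}
\end{equation}
With the usual auxiliary variables this is a linear program. It is feasible and bounded below. Fix an optimal solution, with $x=x^j=\bar x$ and $y^j=u^j$. A dual optimal solution provides multipliers $g^j\in\R^n$ for the equations $x^j=x$ such that our solution minimizes
\[
 \sum_{j=1}^r\bigl(\|y^j-v^j\|_1-(g^j)^Tx^j\bigr)+\sum_{j=1}^r(g^j)^Tx
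\]
subject to the other constraints. This problem separates, and we obtain
\begin{align}
 \|y-v^j\|_1&\geq\|u^j-v^j\|_1+(g^j)^T(x-\bar x)&&\text{for all }(x,y)\in\gr H\text{ and all }j,\label{eq:sub}\\
 0&\leq\sum_{j=1}^r(g^j)^T(x-\bar x)&&\text{for all }x\in X(Y).\label{eq:normal}
\end{align}

Suppose that the optimal value is positive, and choose $i$ with $u^i\neq v^i$. Let $L\subseteq\R^n$ be a linear subspace which contains $X(Y)-X(Y)$, and let $\Pi$ be the orthogonal projector onto $L$. By Carath\'eodory's theorem for cones there are a possibly empty set $J\subseteq\{1,\dots,r\}\setminus\{i\}$ and numbers $\lambda_j>0$ such that
\begin{equation}\label{eq:cara}
 \sum_{j\neq i}\Pi g^j=\sum_{j\in J}\lambda_j\Pi g^j,\qquad(\Pi g^j)_{j\in J}\text{ linearly independent.}
\end{equation}
They can be found by Gaussian elimination. We define
\begin{equation}\label{eq:update}
\begin{aligned}
 Y^+&:=Y\cup\{u^j\mid j\in J\cup\{i\}\},\\
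 L^+&:=\{d\in L\mid(g^j)^Td=0\text{ for all }j\in J\cup\{i\}\}.
\end{aligned}
\end{equation}

\begin{prop}\label{prop:drop}
If the optimal value of \eqref{eq:lp} is positive, then
\begin{enumerate}[(i)]
\item $\bar x\in X(Y^+)\subseteq\bar x+L^+$,
\item $\dim L-\dim L^+\geq\max\{1,|J|\}$,
\item $\dim X(Y^+)<\dim X(Y)$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $\bar x\in X(Y^+)$, since $H(\bar x)$ contains $Y$ and all $u^j$. Let $x\in X(Y^+)$ and $d:=x-\bar x\in L$. For $j\in J\cup\{i\}$ we can put $y=u^j$ in \eqref{eq:sub}, which gives $(g^j)^Td\leq0$. By \eqref{eq:normal} and \eqref{eq:cara},
\[
 0\leq(g^i)^Td+\sum_{j\in J}\lambda_j(g^j)^Td .
\]
Hence all terms vanish, and $d\in L^+$. This proves (i).

Since $v^i\in V(Y)$, there is $\tilde x\in X(Y)$ with $v^i\in H(\tilde x)$. From \eqref{eq:sub} we get
\begin{equation}\label{eq:nonzero}
 (g^i)^T(\tilde x-\bar x)\leq-\|u^i-v^i\|_1<0 .
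\end{equation}
Thus $\tilde x-\bar x\in L\setminus L^+$. Together with the linear independence in \eqref{eq:cara} this gives (ii). By (i), the point $\tilde x\in X(Y)$ lies outside the affine hull of $X(Y^+)\subseteq X(Y)$, which gives (iii).
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
$Y\leftarrow\{\bar y\}$, $L\leftarrow\R^n$\;
\Repeat{$L=\{0\}$}{
 compute the points $v^1,\dots,v^r$ of a V-representation of $V(Y)$\label{line:proj}\;
 solve \eqref{eq:lp} to obtain $\bar x$, $u^1,\dots,u^r$ and $g^1,\dots,g^r$\;
 \lIf{the optimal value is zero}{\KwRet $\bar x$}
 $(Y,L)\leftarrow(Y^+,L^+)$ as defined in \eqref{eq:update}\;
}
\KwRet $\bar x$\;
\caption{The function \texttt{Minimizer}$(H,\bar y)$.}\label{alg:min}
\end{algorithm}

\begin{thm}\label{thm:min}
Let $K=R$ and $X(\{\bar y\})\neq\emptyset$. Then Algorithm \ref{alg:min} returns a minimizer $\bar x$ of $H$ with $\bar y\in H(\bar x)$ after at most
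\[
 \min\{n,\ 1+\dim X(\{\bar y\})\}
\]
iterations. Whenever line \ref{line:proj} is executed, $|Y|\leq2n-1$.
\end{thm}
\begin{proof}
By Proposition \ref{prop:drop} and the inequality $|J|+1\leq2\max\{1,|J|\}$, the algorithm maintains the properties
\[
 \bar y\in Y,\qquad X(Y)\neq\emptyset,\qquad X(Y)-X(Y)\subseteq L,\qquad|Y|\leq1+2(n-\dim L).
\]
Every update lowers both $\dim L$ and $\dim X(Y)$, and an iteration starts only if $\dim L\geq1$. This proves the bounds on the number of iterations and on $|Y|$.

At termination we have $\bar x\in X(Y)$, and we claim that $V(Y)\subseteq H(\bar x)$. If $L=\{0\}$, this holds because $X(Y)=\{\bar x\}$. Otherwise the optimal value is zero, so $H(\bar x)$ contains $v^1,\dots,v^r$. By Proposition \ref{prop:known},
\[
 V(Y)=\conv\{v^1,\dots,v^r\}+R\subseteq H(\bar x).
\]
Now let $H(x)\supseteq H(\bar x)$. Then $x\in X(Y)$, and therefore $H(x)\subseteq V(Y)\subseteq H(\bar x)$.
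\end{proof}

\section{Solution method for arbitrary problems}\label{sec:sol}

As in \cite{Loe}, a solution is assembled from one minimizer for each generator of the upper image, see Algorithm \ref{alg:sol}. This leads to our first main result.

\begin{algorithm}[ht]
\DontPrintSemicolon
compute a V-representation $\PP=\conv\bar P+\cone\hat P$\;
\lIf{$\PP=\emptyset$ or $K\neq R$}{stop (no solution exists)}
$\bar S\leftarrow\{\texttt{Minimizer}(F_C,y)\mid y\in\bar P\}$\;
$\hat S\leftarrow\{\texttt{Minimizer}(G_C,y)\mid y\in\hat P\}\setminus\{0\}$\;
\KwRet $(\bar S,\hat S)$\;
\caption{Solution method for \eqref{eq:p}.}\label{alg:sol}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $F:\R^n\rightrightarrows\R^q$ be a polyhedral convex mapping and let $C\subseteq\R^q$ be a polyhedral convex cone. Algorithm \ref{alg:sol} returns a solution of \eqref{eq:p} or correctly states that there is none. With $p:=|\bar P|+|\hat P|$, it performs at most $np+2$ projections and solves at most $np+1$ linear programs. Every projection involves at most $2n$ copies of the system \eqref{eq:rep} or of its homogeneous version.
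\end{thm}
\begin{proof}
If the algorithm stops early, then $F_C$ has no minimizer, by infeasibility or by Proposition \ref{prop:known}. Otherwise Theorem \ref{thm:min} applies to all calls, because $\bar P\subseteq\bigcup_xF_C(x)$ and $\hat P\subseteq\bigcup_xG_C(x)$. Thus $\bar S\neq\emptyset$ and $\hat S$ consist of minimizers. Each point of $\bar P$ lies in $F(x)+C$ for some $x\in\bar S$, and each direction in $\hat P$ lies in $G(x)+C$ for some $x\in\hat S\cup\{0\}$. Since $F(x)+G(0)=F(x)$ for all $x$, we obtain \eqref{eq:inf}.

One projection yields $\PP$, and a second one, with two copies of the homogeneous system, yields $K$. One linear program tests whether all generators of $K$ belong to $R$. The remaining subproblems are counted in Theorem \ref{thm:min}.
\end{proof}

\begin{rem}\label{rem:rounds}
The $p$ calls are independent and can run in parallel. If $0^+\PP=R$, which holds for bounded problems, then $K=R$, and every call can use $\bar P$ in place of its first projection. Indeed, an optimal value of zero means $F_C(\bar x)=\PP$. For a positive value, \eqref{eq:nonzero} holds for some $\tilde x\in\R^n$, and this suffices for parts (i) and (ii) of Proposition \ref{prop:drop} because $L=\R^n$. As $\hat S$ can be taken empty, a whole solution is then obtained in at most $n$ rounds of projections.
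\end{rem}

\section{Optimality of the iteration bound}\label{sec:low}

Let $q\geq2$ and $C=\{0\}$. We identify a mapping with its graph and write $\Gamma(x):=\{y\mid(x,y)\in\Gamma\}$. Put
\[
 \Omega:=[-1,1]^n,\qquad S_0:=\Omega\times[-\tfrac12,\tfrac12]^q,\qquad\Gamma_0:=\Omega\times[-1,1]^q .
\]
An \emph{instance} is a polytope $\Gamma$ with $S_0\subseteq\Gamma\subseteq\Gamma_0$. A \emph{method} knows $n$ and $q$ and learns about $\Gamma$ through requests of three types.
\begin{enumerate}[(R1)]
\item \emph{A linear program} with finitely many constraints of the form $(x^i,y^i)\in\Gamma$, all other constraints being given explicitly. The answer is ``infeasible'', ``unbounded'', or an optimal solution together with Lagrange multipliers for the explicit constraints.
\item \emph{A value} $\Gamma(x)$, for a given point $x$.
\item \emph{A union} $\bigcup\{\Gamma(x)\mid x\in X,\ Y\subseteq\Gamma(x)\}$, for a given polyhedron $X\subseteq\R^n$ and a finite, possibly empty set $Y\subseteq\R^q$. The answer lists the vertices $v$ of this polytope, each with some $x\in X$ such that $Y\cup\{v\}\subseteq\Gamma(x)$.
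\end{enumerate}
In one \emph{round} the method submits any finite number of requests of any size. Between rounds it may compute without restriction. If a request has several correct answers, it may receive any of them.

Algorithm \ref{alg:min} needs at most $2n$ rounds, of which at most $n$ contain a union request. By Remark \ref{rem:rounds}, the same is true for computing a solution. Our second main result shows that none of these $n$ rounds can be replaced by any fixed number of other rounds.

\begin{thm}\label{thm:low}
Let $n\geq1$, $q\geq2$ and $M\in\N$. Consider a deterministic method which always outputs a point after at most $M$ rounds, of which at most $n-1$ contain a union request. Then there are an instance and correct answers for which the output is not a minimizer.
\end{thm}

Some bound $M$ is needed, since an unlimited number of linear programs can reconstruct $\Gamma$. The proof uses a resisting oracle in the sense of \cite{NemYud83}: the instance is constructed while the method runs.

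A \emph{pair} $(S,\Gamma)$ consists of polytopes with $S_0\subseteq S\subseteq\Gamma\subseteq\Gamma_0$. It \emph{settles} a request if one answer is correct for all instances between $S$ and $\Gamma$. A pair $(S',\Gamma')$ \emph{refines} $(S,\Gamma)$ if $S\subseteq S'$ and $\Gamma'\subseteq\Gamma$. For $0\leq k\leq n-1$ we write $x=(t,z)\in\R^k\times\R^{n-k}$, $\pi(t,z,y):=(t,y)$ and $\bar\Gamma:=\pi\Gamma$. A pair has \emph{level} $k$ if there are a nonempty compact box $I\subseteq(-1,1)^k$ and a nonempty open box $O\subseteq(-1,1)^{n-k}$ such that
\begin{enumerate}[(a)]
\item $\Gamma(t,z)=\bar\Gamma(t)$ for all $t\in I$ and $z\in O$,
\item $(\pi S)(t)\neq\bar\Gamma(t)$ for all $t\in I$,
\item for each $x=(t,z)\in\Omega$ with $t\notin I$ there is $x'$ with $\Gamma(x)\subsetneq S(x')$.
\end{enumerate}
Informally, all minimizers have $t\in I$, but for each such $t$ the best choice of $z$ is still undecided. The pair $(S_0,\Gamma_0)$ has level $0$, where $I=\R^0$ is a single point. Property (c) is inherited by refinements. We will also use that
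\begin{equation}\label{eq:int}
 x\in\Int\Omega,\ y\in\Int\Gamma(x)\implies(x,y)\in\Int\Gamma,
\end{equation}
which holds because $(x,0)\in\Int\Gamma$ and $(x,\lambda y)\in\Gamma$ for some $\lambda>1$.

\begin{prop}\label{prop:gamma}
For a pair of level $k$ there is a function
\[
 \gamma(t,y)=\max_l\,(a_l^Tt+b_l^Ty+c_l),
\]
with finitely many, pairwise distinct vectors $b_l$, such that $\gamma<0$ on $\pi S$ and, for each $t\in I$, the function $\gamma(t,\cdot)$ is positive somewhere in $\Int\bar\Gamma(t)$.
\end{prop}
\begin{proof}
Let $t\in I$. The polytope $\bar\Gamma(t)$ has full dimension, so by (b) there is $y\in\Int\bar\Gamma(t)$ with $(t,y)\notin\pi S$. Choose an affine function which is less than $-1$ on $\pi S$ and greater than $1$ at $(t,y)$. For all $t'$ near $t$ it is greater than $1$ at $(t',y)$, and $y\in\Int\bar\Gamma(t')$ by (a) and \eqref{eq:int}. Finitely many such neighborhoods cover $I$. A small perturbation of the corresponding functions makes the $b_l$ distinct.
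\end{proof}

\begin{prop}\label{prop:refute}
Let $(S,\Gamma)$ have level $k$ and let $\bar x\in\R^n$. Then there is an instance between $S$ and $\Gamma$ for which $\bar x$ is not a minimizer.
\end{prop}
\begin{proof}
Let $\bar x=(\bar t,\bar z)$. If $\bar x\notin\Omega$, then $\Gamma(\bar x)=\emptyset$. If $\bar x\in\Omega$ and $\bar t\notin I$, then (c) applies. In both cases we take $\Gamma$. Otherwise choose $z^*\in O\setminus\{\bar z\}$ and $\varepsilon>0$ so small that
\[
 \Gamma':=\{(t,z,y)\in\Gamma\mid\gamma(t,y)+\varepsilon\|z-z^*\|_\infty\leq0\}
\]
contains $S$. By (a), $\Gamma'(\bar x)\subseteq\Gamma'(\bar t,z^*)$. The function $\gamma(\bar t,\cdot)$ is negative at $0$ and positive somewhere in $\bar\Gamma(\bar t)$, so it has a zero in this set. This zero belongs to $\Gamma'(\bar t,z^*)\setminus\Gamma'(\bar x)$.
\end{proof}

To answer requests, we cut $\Gamma$ with a fine polyhedral approximation of a curved surface. Let $(S,\Gamma)$ satisfy (a) for some $k$, $I$ and $O$. Let $z^*\in O$, $\varepsilon>0$ and a strictly convex function $\psi:\R^k\times\R^q\to\R$ be given such that
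\begin{equation}\label{eq:psi}
\begin{gathered}
 \Psi(t,z,y):=\psi(t,y)+\varepsilon\|z-z^*\|_\infty<0\quad\text{on }S,\\
 \psi(t,\cdot)\text{ is positive somewhere in }\Int\bar\Gamma(t)\text{ for each }t\in I.
\end{gathered}
\end{equation}
For $j\geq1$ let $\psi_j$ be a maximum of finitely many affine functions with $\psi-\frac1j\leq\psi_j\leq\psi$ on $[-1,1]^{k+q}$. We define
\begin{align*}
 \Gamma_j&:=\bigl\{(t,z,y)\in\Gamma\bigm|\psi_j(t,y)+\varepsilon\max\{0,\|z-z^*\|_\infty-\tfrac1j\}\leq0\bigr\},\\
 \Gamma_\infty&:=\{(t,z,y)\in\Gamma\mid\Psi(t,z,y)\leq0\}.
\end{align*}
Each $\Gamma_j$ is a polytope, $S\subseteq\Gamma_\infty\subseteq\Gamma_j$, and $\Psi\leq(1+\varepsilon)/j$ on $\Gamma_j$.

\begin{prop}\label{prop:cut}
For $j$ in an infinite set of positive integers, let $E_j$ be a finite union of polytopes with $S\subseteq E_j\subseteq\Gamma_j$. Let $E$ be the set of all cluster points of sequences $(e_j)$ with $e_j\in E_j$. Assume that for each $t\in I$ the set
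\[
 Z(t):=\{y\in\Int\bar\Gamma(t)\mid\psi(t,y)=0,\ (t,z^*,y)\in E\}
\]
is covered by finitely many hyperplanes of $\R^q$. Then, for all large $j$, the refinement $(\conv E_j,\Gamma_j)$ satisfies (a) and (b) with $I$ and a suitable open box.
\end{prop}
\begin{proof}
Property (a) holds with the box $\{z\in O\mid\|z-z^*\|_\infty<\frac1j\}$, on which the last term in the definition of $\Gamma_j$ vanishes. Assume that (b) fails for infinitely many $j$, at points $t_j\in I$. Passing to a subsequence, we have $t_j\to t\in I$.

We first find $y\in\Int\bar\Gamma(t)\setminus Z(t)$ with $\psi(t,y)=0$. By \eqref{eq:psi} there are $y^+,y^-\in\Int\bar\Gamma(t)$ with $\psi(t,y^+)>0>\psi(t,y^-)$. We can choose $y^-$ near $0$ and outside the hyperplanes which cover $Z(t)$. Fix a two-dimensional plane through $y^-$ and $y^+$. Every segment from $y^-$ to a point of this plane near $y^+$ contains a zero of $\psi(t,\cdot)$. So the plane contains infinitely many zeros in $\Int\bar\Gamma(t)$. Each of the hyperplanes meets the plane in at most a line, and a strictly convex function has at most two zeros on a line. Hence $y$ exists.

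Let $0<\lambda<1$. The point $(t,z^*,\lambda y)$ lies in $\Int\Gamma$ by \eqref{eq:int}, and $\Psi$ is negative there because $\psi(t,0)<0$. For large $j$ it follows that $(t_j,z^*,\lambda y)\in\Gamma_\infty\subseteq\Gamma_j$. As (b) fails at $t_j$, we get $(t_j,\lambda y)\in\conv\pi E_j$. Carath\'eodory's theorem and a passage to the limit give $(t,\lambda y)\in\conv\pi E$. Since $E$ is compact, letting $\lambda\to1$ yields $(t,y)\in\conv\pi E$.

We have $\Psi\leq0$ on $E$, and so $\psi\leq0$ on $\pi E$. Strict convexity and $\psi(t,y)=0$ imply $(t,y)\in\pi E$. Thus $(t,z,y)\in E$ for some $z$, and $\Psi(t,z,y)\leq0$ forces $z=z^*$. This contradicts $y\notin Z(t)$.
\end{proof}

Linear programs and values can be answered without raising the level.

\begin{prop}\label{prop:free}
Let a pair of level $k$, finitely many requests of types (R1) and (R2), and a finite set $Y_0\subseteq\R^q$ be given. Then some refinement $(S',\Gamma')$ of level $k$ settles these requests and satisfies $\Gamma'\cap(\R^n\times Y_0)\subseteq S'$.
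\end{prop}
\begin{proof}
Choose $z^*\in O$ different from the $z$-parts of all points $x$ at which a value is requested. With $\gamma$ from Proposition \ref{prop:gamma} and small $\varepsilon>0$, the function $\psi(t,y):=\gamma(t,y)+\varepsilon\|(t,y)\|_2^2$ satisfies \eqref{eq:psi}. Answer the requests for the instance $\Gamma_j$. Let $E_j$ consist of $S$, the set $\Gamma_j\cap(\R^n\times Y_0)$, the sets $\{x\}\times\Gamma_j(x)$ for the requested values, and the points $(x^i,y^i)$ of the reported optimal solutions. For an unbounded linear program we use a feasible solution instead.

The number of points $(x^i,y^i)$ is bounded independently of $j$. Along a subsequence they have only finitely many cluster points. The set $S$ does not contribute to $Z(t)$, as $\Psi<0$ on $S$, and neither do the requested values, by the choice of $z^*$. Hence $Z(t)$ is finite. By Proposition \ref{prop:cut}, $(S',\Gamma'):=(\conv E_j,\Gamma_j)$ has level $k$ for some $j$.

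Now replace $\Gamma'$ by any instance between $S'$ and $\Gamma'$. The requested values do not change. The feasible set of each linear program can only shrink, and it retains the chosen solution. So infeasibility, optimal solutions and multipliers remain valid. Unboundedness persists as well, because the bounded variables $(x^i,y^i)$ are constant along any feasible ray.
\end{proof}

Any finite number of simultaneous union requests costs one level.

\begin{prop}\label{prop:union}
Let $(S,\Gamma)$ have level $k\leq n-2$. Let finitely many union requests $(X,Y)$ be given, each with $\Gamma\cap(\R^n\times Y)\subseteq S$. Then some refinement of level $k+1$ settles these requests.
\end{prop}
\begin{proof}
By assumption, the polytope $\{x\in X\cap\Omega\mid Y\subseteq\Gamma'(x)\}$ is the same for all instances $\Gamma'$ between $S$ and $\Gamma$. We may therefore assume that $Y=\emptyset$ and $X\subseteq\Omega$ in all requests. We now write $x=(t,s,z)\in\R^k\times\R\times\R^{n-k-1}$ and $O=O_1\times O'$.

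\emph{Choice of the box.} Consider the images of all faces of the polytopes $X$ under the map $(t,s,z)\mapsto(s,z)$. The union $N$ of those images which have empty interior is closed and nowhere dense. Choose $s^*$, $z^*$ and $\eta>0$ with
\[
 [s^*-3\eta,s^*+3\eta]\times\{z^*\}\subseteq O\setminus N,
\]
and set $I':=I\times[s^*-3\eta,s^*+3\eta]$. If $x\in X\cap(I'\times\{z^*\})$, then the face of $X$ which contains $x$ in its relative interior has a full-dimensional image. Hence there is $\tau\in\R^k$, depending on $x$ and $X$, such that
\begin{equation}\label{eq:move}
 x+\lambda(\tau,1,0)\in X\quad\text{for all sufficiently small }|\lambda|.
\end{equation}

\emph{Choice of the cut.} With $\gamma$ from Proposition \ref{prop:gamma} let
\[
 \varphi(t,y):=\gamma(t,y)+\varepsilon\|(t,y)\|_2^2,\qquad
 \psi(t,s,y):=\varphi(t,y)+\varepsilon(s-s^*-\eta y_1)^2,
\]
and $\mu:=\varepsilon\eta^2$. The function $\psi$ is strictly convex. The pair $(S,\Gamma)$ satisfies (a) for $k+1$, $I'$ and $O'$, since $\Gamma(t,s,z)=\bar\Gamma(t)$ on $I'\times O'$. We use the construction preceding Proposition \ref{prop:cut} with $(t,s)$ in place of $t$. Choose $\varepsilon>0$ so small that $\Psi<-3\mu$ on $S$. Then \eqref{eq:psi} holds, because $\psi\geq\gamma$.

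The compact set $\{\varphi\leq-3\mu\}$ lies in the open convex set $\{\varphi<-2\mu\}$, so there is a polytope $T$ between the two. On the polytope
\[
 S^+:=\{(t,s^*,z^*,y)\in\Gamma\mid(t,y)\in T\}
\]
we have $\Psi\leq-2\mu+\mu<0$, since $|y_1|\leq1$. Answer the requests for $\Gamma_j$, and let $E_j$ consist of $S$, $S^+$ and all reported points $(x,v)$. The pair $(\conv E_j,\Gamma_j)$ settles the requests: for an instance in between, each union is convex, is contained in the reported one, and contains all its vertices.

\emph{Properties (a) and (b).} Fix $(t,s)\in I'$, put $x:=(t,s,z^*)$ and let $y\in Z(t,s)$. As $\Psi(x,y)=0$, the point $(x,y)$ is not in the closed set $S\cup S^+$. So there is a request with $x\in X$ such that $y$ is a cluster point of vertices of the polytopes $W_j:=\bigcup_{x'\in X}\Gamma_j(x')$. Take $\tau$ from \eqref{eq:move}.

Suppose that the maximum defining $\gamma(t,y)$ is attained at only one index $l$. Then $\lambda\mapsto\psi(t+\lambda\tau,s+\lambda,y)$ is differentiable at $0$, with derivative
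\begin{equation}\label{eq:der}
 a_l^T\tau+2\varepsilon t^T\tau+2\varepsilon(s-s^*-\eta y_1).
\end{equation}
If this number is nonzero, then by \eqref{eq:int} and \eqref{eq:move} there is $x'\in X$ with $(x',y)\in\Int\Gamma$ and $\Psi(x',y)<0$. A fixed ball around $y$ then lies in $\Gamma_\infty(x')$ and hence in every $W_j$. This is impossible for a cluster point of vertices.

Thus either two of the affine functions defining $\gamma(t,\cdot)$ agree at $y$, or \eqref{eq:der} vanishes for some $l$ and some request. Since the $b_l$ are distinct and $\varepsilon\eta>0$, each of these finitely many conditions defines a hyperplane in $\R^q$. Proposition \ref{prop:cut} gives (a) and (b) for large $j$.

\emph{Property (c).} Let $1/j<\mu$, and let $x=(t,s,z)\in\Omega$ with $(t,s)\notin I'$. If $t\notin I$, the property is inherited. Otherwise $|s-s^*|>3\eta$, and every $y\in\Gamma_j(x)$ satisfies $\varphi(t,y)\leq\frac1j-4\mu<-3\mu$. Therefore
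\[
 \Gamma_j(x)\subseteq\{y\in\bar\Gamma(t)\mid\varphi(t,y)<-3\mu\}
 \subsetneq\{y\in\bar\Gamma(t)\mid\varphi(t,y)\leq-3\mu\}\subseteq S^+(t,s^*,z^*).
\]
The middle inclusion is strict because $\varphi(t,0)<-3\mu$ and $\varphi(t,\cdot)$ is positive somewhere in $\bar\Gamma(t)$. The last one uses $\Gamma(t,s^*,z^*)=\bar\Gamma(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Start with the pair $(S_0,\Gamma_0)$ of level $0$. In each round apply Proposition \ref{prop:free}, where $Y_0$ is the union of the sets $Y$ in the union requests of this round. If there are such requests, apply Proposition \ref{prop:union} afterwards. This is possible because at most $n-2$ earlier rounds have raised the level. Return the settled answers. When the method outputs $\bar x$, we have a pair of level at most $n-1$, and all answers are correct for every instance between its two polytopes. By Proposition \ref{prop:refute}, $\bar x$ is not a minimizer for one of these instances.
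\end{proof}

\begin{cor}
Let $n\geq1$ and $q\geq2$ be fixed. The worst-case number of projections in \cite[Algorithm 1]{Loe}, taken over all instances and all optimal solutions of its linear programs, is unbounded. This holds for every deterministic rule which selects the next outer normal from the data computed so far.
\end{cor}
\begin{proof}
The verification of that algorithm uses $\Int C\neq\emptyset$ only to ensure that the values have interior points. So it returns a minimizer for each of our instances and $\bar y=0$. It requests only values and linear programs. All linear programs which it might solve before the next update of $\bar x$ can be submitted in one round. A bound on the number of projections would thus give a bound on the number of rounds, in contradiction to Theorem \ref{thm:low}.
\end{proof}

\section{Problems with rational data}\label{sec:rat}

A single projection can have exponentially many vertices. However, Proposition \ref{prop:drop} does not need all of them. It only needs points of $V(Y)$ for which \eqref{eq:lp} has a positive value. We find such points by the ellipsoid method, in the following form \cite[Theorem 6.4.1]{GLS}. If a polyhedron in $\R^n$ is described by inequalities of encoding length at most $\sigma$ and is given by a separation oracle, then a deterministic algorithm finds a point in it, or asserts that it is empty, in oracle-polynomial time in $n$ and $\sigma$.

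\begin{thm}\label{thm:np}
Given a rational system \eqref{eq:rep} for which \eqref{eq:p} has a solution, and a rational point $\bar y\in\PP$, a minimizer $\bar x$ of $F_C$ with $\bar y\in F_C(\bar x)$ can be computed in polynomial time with an NP oracle. In particular, polynomial space suffices.
\end{thm}
\begin{proof}
We have $K=R$ by Proposition \ref{prop:known}. Let \eqref{eq:rep} be scaled to be integral, and let $\ell$ be the encoding length of the input. We modify line \ref{line:proj} of Algorithm \ref{alg:min} for $H=F_C$.

Call a solution of a system of linear inequalities \emph{basic} if it is obtained by solving a nonsingular square subsystem with equality and setting the other variables to zero. Every minimal face contains a basic solution. Let $\BB$ be the set of the $y$-parts of the basic solutions of the system representing $V(Y)$. Then $V(Y)=\conv\BB+R$. As in the proof of Theorem \ref{thm:min}, every point of $X(Y\cup\BB)$ is a minimizer whose value contains $\bar y$.

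By Farkas' lemma, for each $\BB'\subseteq\BB$ the polyhedron $X(Y\cup\BB')$ is described by the inequalities
\[
 w^T(b-Ax-Bv)\geq0,
\]
where $v\in Y\cup\BB'$ and $w$ is a vertex of $\{w\geq0\mid D^Tw=0,\ \sum_iw_i=1\}$. Their encoding lengths are bounded by a polynomial in $\ell$ and the encoding length of $Y$. For $\BB'=\BB$ and given rational $x$, the existence of a violated inequality is an NP question, and the NP oracle lets us find such a pair $(v,w)$ bit by bit.

Run the ellipsoid method for $X(Y\cup\BB)$ with this separation oracle. If it finds a point, we return it. Otherwise let $\BB'$ consist of the polynomially many points of $\BB$ that occurred. The run is also a valid run for $X(Y\cup\BB')$, so this polyhedron is empty. Using linear programs, delete points from $\BB'$ as long as it stays empty. By Helly's theorem, applied to the sets $X(Y\cup\{v\})\subseteq\R^n$, at most $n+1$ points remain. We take them as $v^1,\dots,v^r$. Then \eqref{eq:lp} has a positive value and Proposition \ref{prop:drop} applies. As before, a minimizer is reached within $n$ iterations, and $|Y|\leq2n-1$ at the start of each of them.

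It remains to bound the encoding length of $Y$. We use basic primal and dual optimal solutions of \eqref{eq:lp}. The systems for $V(Y)$ and for \eqref{eq:lp} contain at most $3n$ copies of \eqref{eq:rep}, and the points of $Y$ and the $v^j$ occur only on their right-hand sides. So all their subdeterminants, and the multipliers $g^j$, have encoding length bounded by a fixed polynomial in $\ell$. By Cramer's rule, passing from $Y$ to the $v^j$ and then to the $u^j$ multiplies a common denominator of all points by at most $n+2$ subdeterminants. It multiplies a bound $\beta\geq1$ on their coordinates by at most $2^{\mathrm{poly}(\ell)}$. Thus each iteration adds only polynomially many bits, and there are at most $n$ iterations.
\end{proof}

For $b=0$ the theorem also covers the minimizers of $G_C$. To see that the oracle is needed, we combine the hardness of polytope containment \cite{FreOrl85} with Selman's self-reduction argument \cite{Sel79}.

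\begin{prop}
If a minimizer can be computed in polynomial time whenever $n=1$, $C=\{0\}$ and $\gr F$ is a nonempty P-represented polytope, then $\mathrm{P}=\mathrm{NP}$.
\end{prop}
\begin{proof}
Let $\phi$ be a formula in conjunctive normal form with $q$ variables, none of which is repeated within a clause. Give the $i$-th variable the weight $1+y_i$ and its negation the weight $1-y_i$. Let $P_\phi$ be the set of all $y\in[-1,1]^q$ for which each clause has total weight at least $2$, and let $U:=\{y\mid\|y\|_1\leq q-1\}$. A satisfying assignment gives a sign vector in $P_\phi\setminus U$. Conversely, $y\in P_\phi\setminus U$ satisfies $\sum_i(1-|y_i|)<1$. Under the assignment given by the signs of $y$, a false literal has weight $1-|y_i|$, so no clause is false. Hence $\phi$ is satisfiable if and only if $P_\phi\not\subseteq U$.

Let $\phi_0$ and $\phi_1$ arise from $\phi$ by adding a clause which sets a chosen variable to false and to true, respectively. For $x\in[0,1]$ let
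\[
 F(x):=(1-x)\conv(U\cup P_{\phi_0})+x\conv(U\cup P_{\phi_1}).
\]
A P-representation of polynomial size is given by $y=y'+y^0+y^1$ with
\[
 \|y'\|_1\leq(1-\lambda_0-\lambda_1)(q-1),\qquad0\leq\lambda_0\leq1-x,\qquad0\leq\lambda_1\leq x,
\]
where $y^i$ satisfies the system for $P_{\phi_i}$ with right-hand side multiplied by $\lambda_i$. If $\phi_i$ is the only satisfiable one of the two formulas, then the values grow strictly as $x$ moves towards $i$, so $x=i$ is the only minimizer. Compute a minimizer, and replace $\phi$ by $\phi_1$ if it equals $1$ and by $\phi_0$ otherwise. This preserves satisfiability. After $q$ such steps all variables are fixed, and satisfiability can be read off.
\end{proof}

\section{Conclusions}

A polyhedral convex set optimization problem with $n$ variables can be solved with at most $n$ iterations per generator of the upper image, whatever the number of facets of the graph and whatever the ordering cone. For $q\geq2$, no deterministic method with a bounded number of rounds of requests (R1)--(R3) can manage with fewer than $n$ rounds of unions. These statements count subproblems, whose individual cost can be large, and we make no claim about running times in practice. In terms of bit operations, minimizers can be computed in polynomial time if and only if $\mathrm{P}=\mathrm{NP}$.

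\end{document}
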